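\documentclass{amsart}
\usepackage[margin=1.4in]{geometry}
\usepackage{amssymb,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\FF}{\mathbf F}
\newcommand{\M}{\mathcal M}
\newcommand{\1}{\mathbf 1}
\newcommand{\reward}{\mathcal R}
\newcommand{\dd}{\mathrm d}
\newcommand{\cO}{c^{\mathrm O}}
\newcommand{\cS}{c^{\mathrm S}}
\newcommand{\esssup}{\operatorname*{ess\,sup}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\begin{document}

\title[Observing only the leading Gittins index]{The Gittins value formula holds up to a sharp constant when only the leading index is observed}
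\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the discounted dynamic allocation problem, Gittins indices supply both an optimal strategy and a formula for the value. Wang proved this in discrete time under the conditional independence condition (F4), with the rewards of each project predictable from its own history. We keep (F4), let the bounded rewards of each project depend on the histories of all the others, and compute its index with those histories known. The formula is then an upper bound. Suppose the largest current index is observable, though perhaps not the project that holds it. We show that the formula is exact for two projects, and that the fraction of it attainable in the worst case is exactly $(3-\sqrt5)/2$ for three projects and $1/d$ for $d\ge4$. Under the stronger assumption that the projects' optimal stopping times form stopping points, the fraction is exactly $3/4$ for three projects and lies between $d^{-1/2}$ and $O(\sqrt{(\log d)/d})$ in general.
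\end{abstract}

\maketitle

\section{Introduction}\label{s:intro}

An investigator divides her time among $d$ projects. In each period she works on one of them and collects a discounted reward. The Gittins index theorem attaches a number to each project and tells her to work on a `leader,' a project whose number is largest. It also expresses her expected earnings in terms of these numbers. We ask how much of that amount she can earn when the projects are dependent, so that she may know how good the best project is without knowing which one it is.

More precisely, let $\F(\tilde s)$ be her information after $s_i$ engagements of each project $i$. Two one-parameter filtrations are attached to project $i$. In the small one, $\FF_i$, the other projects have not been started. In the large one, $\FF^i$, they have been run forever. Let $\sigma_i(0;m)$ be the number of engagements after which the index of project $i$ first falls to $m$ or below, and put $\tau(m):=\sum_i\sigma_i(0;m)$. For discount factor $\beta$ and retirement reward $M$, the value formula asserts that the optimal expected reward $\Phi(M)$ equals
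\begin{equation}\label{eq:gamma}
\Gamma(M):=M+\E\int_M^\infty\big(1-\beta^{\tau(m)}\big)\,\dd m.
\end{equation}

For independent Markov projects, the theory goes back to Gittins \cite{Gittins} and Whittle \cite{Whittle}. The Markov assumption was removed in \cite{VWB,Mandelbaum,EK93}. El Karoui and Karatzas \cite{EK97} replaced independence, in continuous time, by the condition (F4) of Cairoli and Walsh \cite{CW}. Our starting point is the work of Wang \cite{Wang}, who proved in discrete time that under (F4) every index-type strategy is optimal, that $\Phi=\Gamma$, and that Whittle's product formula gives the same number.

The rewards in \cite{Wang} are predictable for the small filtrations. Under (F4), this makes the $d$ reward sequences mutually independent given the initial information (Remark \ref{rmk:indep}). Further dependence can be admitted by asking only for predictability in the large filtrations, in which the one-project theory works equally well. Indices computed with the other projects revealed give an upper bound on the value; Brown and Smith \cite{BS} use `clairvoyant' bounds of this kind for dependent projects. It is also known that dependence can defeat index rules; see \cite{ST} for a survey and \cite{VCRF} for recent results in a search model. We know of no earlier determination of the worst-case gap in \eqref{eq:gamma} under either of the conditions below.

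In this work we allow $\FF^i$-predictable rewards and retain one of two properties that are automatic in \cite{Wang}. Condition (O) says that the largest current index is observable. The stronger condition (S) says that the optimal stopping times of the projects, taken together, form stopping points of the multi-parameter filtration. These are the points through which the synchronized strategies of \cite[Thm.~5.1]{Wang} pass. Our main result, Theorem \ref{thm:main}, gives the following values for the infimum of $\Phi/\Gamma$ under (F4), for every discount factor and retirement reward:
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c|c|c}
 & d=2 & d=3 & d\ge4\\ \hline
\text{(O)} & 1 & (3-\sqrt5)/2 & 1/d\\
\text{(S)} & 1 & 3/4 & \text{between } d^{-1/2}\text{ and } O\big(\sqrt{(\log d)/d}\big)
\end{array}
\]
This shows how far the results of \cite{Wang} extend to such rewards.
\begin{enumerate}
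\item For two projects, the index theorem and the value formula hold under (O) alone. For three or more, the formula fails even under (S), with decreasing rewards and independent filtrations.
\item Under (O) we find the best constant for every $d$. For $d=3$ this requires extending to (F4) a theorem of Bondy, Shen, Thomass\'e and Thomassen \cite{BSTT} on triangles in tripartite graphs.
\item Under (S) we find the best constant for $d=3$ and the correct power of $d$. The example adapts a construction of Benjamini, Schramm and Wilson \cite{BSW}. We do not close the remaining gap of order $\sqrt{\log d}$.
\item Whittle's product formula fails already for two projects. Under (O) the value lies between $1/2$ and $4/3$ times it, and neither constant can be improved uniformly in $\beta$.
\end{enumerate}

Section \ref{s:dap} sets up the problem. Section \ref{s:reduction} reduces the worst case to a single guess at a leader, and Section \ref{s:guess} studies that guess. The main theorem is stated and proved in Section \ref{s:main}, and Section \ref{s:whittle} treats Whittle's formula. Two computations are deferred to the Appendix.

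\section{Dynamic allocation with dependent rewards}\label{s:dap}

Write $[d]:=\{1,\dots,d\}$ and $\overline\N_0:=\N_0\cup\{\infty\}$, and let $\tilde e_i$ be the $i$th unit vector. Throughout, $\FF=\{\F(\tilde s)\}_{\tilde s\in\N_0^d}$ is an increasing family of $\sigma$-algebras on a complete probability space, each containing the null sets, such that
\begin{enumerate}
\item[(F4)] $\F(\tilde s)$ and $\F(\tilde r)$ are conditionally independent given $\F(\tilde s\wedge\tilde r)$.
\end{enumerate}
For $\tilde r\in\overline\N_0^d$, let $\F(\tilde r)$ be generated by the $\F(\tilde s)$ with finite $\tilde s\le\tilde r$. Condition (F4) says that conditioning on $\F(\tilde s)$ and then on $\F(\tilde r)$ amounts to conditioning on $\F(\tilde s\wedge\tilde r)$. It therefore extends to $\overline\N_0^d$ by martingale convergence. The small and large filtrations are
\[
\F_i(t):=\F(t\tilde e_i),\qquad \F^i(t):=\F(\infty,\dots,\infty,t,\infty,\dots,\infty),
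\]
with $t$ in the $i$th place.

\begin{remark}\label{rmk:indep}
Given $\F(\tilde0)$, the $\sigma$-algebra $\F_i(\infty)$ is independent of $\F^i(0)$, which contains $\F_j(\infty)$ for all $j\ne i$. Hence $\F_1(\infty),\dots,\F_d(\infty)$ are mutually independent given $\F(\tilde0)$.
\end{remark}

Fix $\beta\in(0,1)$. Our standing assumption on the rewards is that, for some finite $K$,
\begin{equation}\label{eq:rewards}
0\le h_i(t+1)\le K(1-\beta)\quad\text{and}\quad h_i(t+1)\text{ is $\F^i(t)$-measurable},\qquad t\in\N_0.
\end{equation}

\begin{definition}
A {\bf policy} is a random path $\tilde T$, with $\tilde T(0)=\tilde0$ and $\tilde T(t+1)=\tilde T(t)+\tilde e_{j(t)}$, together with a retirement time $\eta\in\overline\N_0$, such that
\[
\{\tilde T(t)=\tilde u,\ j(t)=i\}\in\F(\tilde u),\qquad \{\tilde T(t)=\tilde u,\ \eta>t\}\in\F(\tilde u)
\]
for all $t,i,\tilde u$. The path $\tilde T$ is an {\bf allocation strategy}. For $M\ge0$, the {\bf value} is $\Phi(M):=\sup\E[\reward]$, where the supremum is over policies and
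\[
\reward:=\sum_{t<\eta}\beta^t h_{j(t)}\big(T_{j(t)}(t)+1\big)+M\beta^\eta.
\]
\end{definition}

\begin{remark}
The reward $h_i(u_i+1)$ need not be observable at position $\tilde u$. However, $\E[\reward]$ is unchanged if we pay the observable amount $\E[h_i(u_i+1)\mid\F(\tilde u)]$ instead. This amount is a martingale in the coordinates other than $i$. So the model describes projects whose next payment is revised, without drift, as work on the other projects brings in news.
\end{remark}

\subsection*{Gittins indices in the large filtrations}

We recall the one-project theory; see \cite{EK93} or \cite[Sects.~2--3]{Wang}. For $m\ge0$, put
\[
W_i(t;m):=\esssup_{\rho\ge t}\,\E\bigg[\sum_{u=t}^{\rho-1}\beta^{u-t}\big(h_i(u+1)-(1-\beta)m\big)\,\bigg|\,\F^i(t)\bigg],
\]
where $\rho$ ranges over $\FF^i$-stopping times. This is the optimal stopping value with exit reward $m$, less $m$. We take a version that is non-negative, decreasing and $1$-Lipschitz in $m$, and zero for $m\ge K$. The {\bf Gittins index}, its lower envelope, and the optimal stopping times are
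\begin{gather*}
M_i(t):=\min\{m\ge0\colon W_i(t;m)=0\},\qquad \underline M_i(t):=\min_{u\le t}M_i(u),\\
\sigma_i(t;m):=\inf\{u\ge t\colon M_i(u)\le m\}.
\end{gather*}
If $h_i$ is decreasing, then $M_i(t)=h_i(t+1)/(1-\beta)$. (Here `decreasing' is meant in the weak sense.)

The dynamic programming equation reads $W_i(t;m)=\max(0,C_i(t;m))$, where
\[
C_i(t;m):=h_i(t+1)-(1-\beta)m+\beta\,\E[W_i(t+1;m)\mid\F^i(t)].
\]
By continuity it holds for bounded $\F^i(t)$-measurable $m\ge0$ as well. We always have $C_i(t;m)\ge-(1-\beta)m$. We also have $C_i(t;m)>0$ when $m<M_i(t)$. These facts and continuity give $C_i(t;m)\ge0$ when $m\le M_i(t)$. Consequently,
\begin{equation}\label{eq:loss}
0\le W_i(t;m)-C_i(t;m)\le(1-\beta)\,m\,\1\{M_i(t)<m\},\qquad\text{a.s.}
\end{equation}

Define $\Gamma(M)$ by \eqref{eq:gamma} and let $N(t):=\inf\{m\ge0\colon\tau(m)\le t\}$. Since $1-\beta^{\tau}=(1-\beta)\sum_{t<\tau}\beta^t$ and $\tau(\cdot)$ is decreasing,
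\begin{equation}\label{eq:gamma-N}
\Gamma(M)=(1-\beta)\,\E\sum_{t=0}^\infty\beta^t\big(M\vee N(t)\big).
\end{equation}

\begin{definition}
The {\bf leading index} at $\tilde s$ is $\M(\tilde s):=\max_iM_i(s_i)$, and a project attaining it is a {\bf leader}. A strategy is of {\bf index type} if it almost surely engages a leader at every time. We consider two conditions.
\begin{enumerate}
\item[(O)] For every $\tilde s\in\N_0^d$, the leading index $\M(\tilde s)$ is $\F(\tilde s)$-measurable.
\item[(S)] For every $\tilde s\in\N_0^d$ and $m\ge0$, the vector $\tilde\sigma(\tilde s;m):=(\sigma_i(s_i;m))_{i\in[d]}$ is a {\bf stopping point}, that is, $\{\tilde\sigma(\tilde s;m)\le\tilde r\}\in\F(\tilde r)$ for all $\tilde r\in\overline\N_0^d$.
\end{enumerate}
\end{definition}

Condition (S) implies (O), because $\{\M(\tilde s)\le m\}=\{\tilde\sigma(\tilde s;m)\le\tilde s\}$. If the rewards are $\FF_i$-predictable, the small and large filtrations give the same indices \cite[Prop.~6.2 and Rem.~6.1]{Wang}. Then $M_i(t)$ is $\F_i(t)$-measurable, and both conditions hold.

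\section{Reduction to a single decision}\label{s:reduction}

The upper bound needs neither condition. Its proof is the prevailing-charge argument of Weber \cite{Weber}, in the martingale form of \cite{EK93,Wang}.

\begin{proposition}\label{prop:upper}
For every $M\ge0$, we have $\Phi(M)\le\Gamma(M)$.
\end{proposition}
\begin{proof}
Put $Y_i(k):=W_i(k;\underline M_i(k))\ge0$, so that $Y_i(0)=0$. We have $W_i(k+1;\underline M_i(k))=Y_i(k+1)$, since either the envelope does not move or both sides vanish. Thus \eqref{eq:loss} gives
\[
h_i(k+1)-(1-\beta)\underline M_i(k)=Y_i(k)-\beta\,\E[Y_i(k+1)\mid\F^i(k)].
\]

Fix a policy. Let $\theta_i(k)$ be the time of its $(k+1)$st engagement of project $i$, with $\theta_i(k)=\infty$ if this does not occur before retirement. The event $\{\theta_i(k)=t\}$ is a union of events in $\F(\tilde u)$ with $u_i=k$. Hence $\alpha_i(k):=\beta^{\theta_i(k)-k}\in[0,1]$ is $\F^i(k)$-measurable. It is also decreasing in $k$, so summation by parts yields
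\begin{align*}
\E\sum_{k\ge0}\beta^{\theta_i(k)}\big(h_i(k+1)-(1-\beta)\underline M_i(k)\big)
&=\E\sum_{k\ge0}\alpha_i(k)\big(\beta^kY_i(k)-\beta^{k+1}Y_i(k+1)\big)\\
&=\E\sum_{k\ge1}\big(\alpha_i(k)-\alpha_i(k-1)\big)\beta^kY_i(k)\le0.
\end{align*}
Sum over $i$, and write $\mu(t):=\underline M_{j(t)}(T_{j(t)}(t))$. Then
\begin{align*}
\E[\reward]&\le M+(1-\beta)\,\E\sum_{t<\eta}\beta^t(\mu(t)-M)\\
&\le M+\E\int_M^\infty(1-\beta)\sum_{t\ge0}\beta^t\1\{\mu(t)>m\}\,\dd m.
\end{align*}
There are at most $\tau(m)$ times $t$ with $\mu(t)>m$, so the integrand is at most $1-\beta^{\tau(m)}$.
\end{proof}

In the other direction, a wrong guess might seem to delay distant rewards and so compound over time. Condition (O) prevents this, because the investigator can tell whenever the engaged project has risen above the previous leading index.

\begin{proposition}\label{prop:lower}
Assume (O), and let $c\in[0,1]$ satisfy
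\begin{equation}\label{eq:guess}
\max_{i}\,\P\big(M_i(u_i)=\M(\tilde u)\mid\F(\tilde u)\big)\ge c\quad\text{a.s.},\qquad\tilde u\in\N_0^d.
\end{equation}
Then $\Phi(M)\ge c\,\Gamma(M)$ for every $M\ge0$. Moreover, any index-type strategy, retired as soon as the leading index is at most $M$, has expected reward $\Gamma(M)$ and is optimal.
\end{proposition}
\begin{proof}
We use a policy that works in rounds. Suppose a round is due to start at position $\tilde u$. If $\M(\tilde u)\le M$, retire. Otherwise call $m:=\M(\tilde u)$ the level of the round, and let $j$ be the least maximizer in \eqref{eq:guess}. Engage $j$ once, and continue with it as long as the leading index exceeds $m$. By (O), this defines a policy. The other indices are frozen at values at most $m$, so the round ends exactly when the index of $j$ is again at most $m$.

For $t<\eta$, let $m(t)$ be the current level, and abbreviate $j=j(t)$ and $k=T_j(t)$. Put $Z(t):=W_j(k;m(t))$ for $t<\eta$, and $Z(t):=0$ otherwise. Then $Z$ vanishes at the start of each round. On $\{t<\eta\}$ we have $Z(t+1)=W_j(k+1;m(t))$: this is the definition if the round continues, and both sides vanish if it ends.

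The event $\{\tilde T(t)=\tilde u,\,j(t)=i,\,\eta>t\}$, and the restriction of $m(t)$ to it, are measurable for $\F(\tilde u)\subseteq\F^i(u_i)$. Applying \eqref{eq:loss} on each such event gives
\begin{multline*}
\E\Big[\big(h_j(k+1)-(1-\beta)m(t)\big)\1\{t<\eta\}+\beta Z(t+1)-Z(t)\Big]\\
\ge-(1-\beta)\,\E\big[m(t)\1\{t<\eta,\ M_j(k)<m(t)\}\big]\\
\ge-(1-c)(1-\beta)\,\E\big[m(t)\1\{t<\eta\}\big].
\end{multline*}
For the last step, note that $M_j(k)<m(t)$ can occur only at the start of a round, where \eqref{eq:guess} applies. Multiply by $\beta^t$ and sum. The terms in $Z$ telescope to zero, leaving
\begin{equation}\label{eq:rounds}
\E[\reward]\ge c\,\E\bigg[(1-\beta)\sum_{t<\eta}\beta^tm(t)+M\beta^\eta\bigg].
\end{equation}

If $\M(\tilde T(t_0))\le m$, then $\sigma_i(0;m)\le T_i(t_0)$ for all $i$, and so $\tau(m)\le t_0$. Hence $N(t)\le\M(\tilde T(t_0))$ whenever $t_0\le t$. It follows that $m(t)\ge M\vee N(t)$ for $t<\eta$, and that $M\vee N(t)=M$ for $t\ge\eta$. By \eqref{eq:gamma-N}, the right-hand side of \eqref{eq:rounds} is at least $c\,\Gamma(M)$.

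Finally, an index-type strategy also works in rounds, since a project whose index exceeds the level is the only leader. It starts every round with a leader, so the same computation applies with $c=1$. Proposition \ref{prop:upper} completes the proof.
\end{proof}

We next isolate the decision that appears in \eqref{eq:guess}.

\begin{definition}\label{def:sets}
A {\bf commuting family} is an increasing family $\{\G(A)\}_{A\subseteq[d]}$ of $\sigma$-algebras, containing the null sets, such that $\G(A)$ and $\G(B)$ are conditionally independent given $\G(A\cap B)$. A non-empty random set $S\subseteq[d]$ is
\begin{enumerate}
\item {\bf blind} if $\{i\in S\}\in\G([d]\setminus\{i\})$ for every $i$;
\item a {\bf stopping set} if $\{S\subseteq A\}\in\G(A)$ for every $A$.
\end{enumerate}
Every stopping set is blind. Put $p_i:=\P(i\in S\mid\G(\varnothing))$. Let $\cO_d$ be the largest $c$ such that $\max_ip_i\ge c$ almost surely, for every commuting family and every blind set. Define $\cS_d$ in the same way using stopping sets.
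\end{definition}

\begin{theorem}\label{thm:reduction}
Fix $\beta\in(0,1)$ and $M\ge0$. Among problems with $d$ projects satisfying (F4), \eqref{eq:rewards} and $\Gamma(M)>0$, the infimum of $\Phi(M)/\Gamma(M)$ is $\cO_d$ under (O) and $\cS_d$ under (S). The infima are unchanged if the rewards are required to be decreasing.
\end{theorem}
\begin{proof}
Given a problem and a position $\tilde u$, let $\tilde u^A$ be $\tilde u$ with its coordinates in $A$ replaced by $\infty$. By (F4), $\G(A):=\F(\tilde u^A)$ is a commuting family. Let $S$ be the set of leaders at $\tilde u$. Under (O), both $M_i(u_i)$ and $\M(\tilde u)$ are measurable for $\F^i(u_i)=\G([d]\setminus\{i\})$, so $S$ is blind. Under (S), for $A\ne[d]$,
\[
\{S\subseteq A\}=\bigcup_{m\ge0\text{ rational}}\{\tilde\sigma(\tilde u;m)\le\tilde u^A\}\cap\{\M(\tilde u)>m\}\in\G(A),
\]
so $S$ is a stopping set. The lower bounds now follow from Proposition \ref{prop:lower}.

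Conversely, let $c>\cO_d$. Choose a commuting family and a blind set for which $B:=\{\max_ip_i<c\}\in\G(\varnothing)$ has positive probability. For $n\in\N$ and $K>0$, put
\begin{equation}\label{eq:example}
\F(\tilde s):=\G(\{i\colon s_i\ge n\}),\qquad h_i(t+1):=K(1-\beta)\1_B\1\{i\in S\}.
\end{equation}
Then (F4) and \eqref{eq:rewards} hold. We have $M_i(t)=K\1_B\1\{i\in S\}$, so $\M\equiv K\1_B$ and (O) holds.

If instead $c>\cS_d$, choose $S$ to be a stopping set and multiply the reward in \eqref{eq:example} by $\1\{t<n\}$. For $m<K$ and $\tilde s\le\tilde r$, we then have
\[
\{\tilde\sigma(\tilde s;m)\le\tilde r\}=B^{\mathsf c}\cup\big\{S\subseteq\{i\colon r_i\ge n\}\big\}\in\F(\tilde r).
\]
In the remaining cases this event is trivial, so (S) holds.

In both constructions, $\tau(m)\ge n$ on $B$ for $m<K$. Thus $\Gamma(M)\ge\Gamma(0)\ge K\P(B)(1-\beta^n)$. On the other hand, the first $n$ choices of any policy are $\G(\varnothing)$-measurable, so
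\[
\Phi(M)\le K\P(B)(c+\beta^n)+M.
\]
Letting $n,K\to\infty$ shows that the infimum is at most $c$.
\end{proof}

\section{Guessing the leader}\label{s:guess}

We now estimate $\cO_d$ and $\cS_d$. Write $\G_i:=\G(\{i\})$. In each example below, $\xi_1,\dots,\xi_d$ are independent and $\G(A)$ is the completion of $\sigma(\xi_i\colon i\in A)$. Indices in $\{1,2,3\}$ are read modulo $3$, and
\[
\varphi:=\frac{\sqrt5-1}{2},\qquad\text{so that}\quad\varphi^2=1-\varphi=\frac{3-\sqrt5}{2}.
\]

\subsection*{Blind sets}

\begin{proposition}\label{prop:blind}
We have $\cO_2=\cS_2=1$, and $\cO_d=1/d$ for $d\ge4$.
\end{proposition}
\begin{proof}
For $d=2$, the events $\{1\notin S\}\in\G_2$ and $\{2\notin S\}\in\G_1$ are disjoint and conditionally independent. Hence $(1-p_1)(1-p_2)=0$.

For any $d$ we have $\sum_ip_i\ge1$, so $\cO_d\ge1/d$. Let $d\ge4$, let the $\xi_i$ be uniform on $[0,1]$, and put $b:=d^{-1/2}\le1/2$. The events
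\begin{equation}\label{eq:pinwheel}
L_i:=\{\xi_{i+1}<b,\ \xi_{i+2}>1-b\},\qquad i=1,2,3,
\end{equation}
are disjoint and have probability $1/d$ each. Split the complement of their union into events $L_4,\dots,L_d\in\sigma(\xi_1,\xi_2,\xi_3)$ of probability $1/d$ each. Setting $S:=\{i\}$ on $L_i$ gives a blind set with every $p_i=1/d$.
\end{proof}

The argument for $d=2$ is the one by which stopping points in the plane are shown to be reachable \cite{KS,MV}. The case $d\ge4$ corresponds to the hypergraph density threshold of Markstr\"om and Thomassen \cite{MT}. For three projects we use the following result.

\begin{theorem}[Bondy--Shen--Thomass\'e--Thomassen \cite{BSTT}]\label{thm:bstt}
A finite tripartite graph in which each pair of classes has edge density greater than $\varphi$ contains a triangle.
\end{theorem}

In a product space, the three events $\{i\notin S\}$ are the edge sets of a triangle-free tripartite graph. In a general commuting family they need not be determined by $\G_1\vee\G_2\vee\G_3$, and given that $\sigma$-algebra they may be only pairwise independent. The next lemma, proved in the Appendix, converts their conditional probabilities into edges without losing density.

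\begin{lemma}\label{lem:rounding}
There are sets $E(a)\subseteq[-1,1]^2$, $a\in[0,1]$, jointly Borel, with the following properties.
\begin{enumerate}[label=(\alph*)]
\item A uniform point of $[-1,1]^2$ lies in $E(a)$ with probability at least $a$.
\item Suppose $a_1,a_2,a_3\in[0,1]$ satisfy
\begin{equation}\label{eq:feasible}
a_i(a_{i+1}+a_{i+2})\le a_i,\qquad i=1,2,3.
\end{equation}
Then no $y_1,y_2,y_3$ satisfy $(y_{i+1},y_{i+2})\in E(a_i)$ for all three $i$.
\end{enumerate}
\end{lemma}

\begin{proposition}\label{prop:golden}
We have $\cO_3=(3-\sqrt5)/2$.
\end{proposition}
\begin{proof}
For the upper bound, let the $\xi_i$ be uniform on $[0,1]$ and put
\[
\{1\in S\}:=\{\xi_2\le\varphi,\ \xi_3\le\varphi\},\qquad\{2\in S\}:=\{\xi_3>\varphi\},\qquad\{3\in S\}:=\{\xi_2>\varphi\}.
\]
This set is non-empty and blind, and each $p_i$ equals $1-\varphi$.

For the lower bound, take any commuting family and any blind set. Put
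\[
D_i:=\{i\notin S\},\qquad a_i:=\P(D_i\mid\G_{i+1}\vee\G_{i+2}),\qquad\mathcal H:=\G_1\vee\G_2\vee\G_3.
\]
Since $\G(\{2,3\})$ and $\G(\{1,3\})$ are conditionally independent given $\G_3$, we have
\[
\P(D\cap D'\mid\mathcal H)=\P(D\mid\G_2\vee\G_3)\,\P(D'\mid\G_1\vee\G_3)
\]
for $D\in\G(\{2,3\})$ and $D'\in\G(\{1,3\})$. Indeed, for $B\in\G_2\vee\G_3$ and $B'\in\G_1\vee\G_3$, both sides have integral $\E[\P(D\cap B\mid\G_3)\P(D'\cap B'\mid\G_3)]$ over $B\cap B'$. By symmetry,
\[
\P(D_i\mid\mathcal H)=a_i,\qquad\P(D_i\cap D_j\mid\mathcal H)=a_ia_j\quad(i\ne j).
\]
As $S$ is non-empty, $D_i\cap D_{i+1}$ and $D_i\cap D_{i+2}$ are disjoint subsets of $D_i$. Hence \eqref{eq:feasible} holds almost surely.

Each $a_i$ is measurable with respect to countably many events of $\G_{i+1}$ and $\G_{i+2}$. So there are real $\G_i$-measurable variables $X_i$ and Borel functions $f_i$ with values in $[0,1]$ such that $a_i=f_i(X_{i+1},X_{i+2})$. As in Remark \ref{rmk:indep}, the $X_i$ are mutually independent given $\G(\varnothing)$. Let $\lambda_i$ be their regular conditional laws. For almost every $\omega$, the values $f_i(x_{i+1},x_{i+2})$ satisfy \eqref{eq:feasible} for $\lambda_1\otimes\lambda_2\otimes\lambda_3$-almost every $(x_1,x_2,x_3)$, and
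\[
1-p_i=\iint f_i\,\dd\lambda_{i+1}\,\dd\lambda_{i+2}.
\]

Fix such an $\omega$, and form a random tripartite graph with $n$ vertices in each class. Each vertex of class $i$ independently receives a mark $(x,y)$, where $x$ has law $\lambda_i$ and $y$ is an independent uniform point of $[-1,1]$. Join $(x,y)$ in class $i+1$ to $(x',y')$ in class $i+2$ when $(y,y')\in E(f_i(x,x'))$.

By Lemma \ref{lem:rounding}(b), this graph is almost surely triangle-free. By part (a), the edge density between classes $i+1$ and $i+2$ has mean at least $1-p_i$. Its variance is $O(1/n)$, because edges with no common endpoint are independent. If all three $p_i$ were below $1-\varphi$, then for large $n$ all three densities would exceed $\varphi$ with positive probability. This contradicts Theorem \ref{thm:bstt}.
\end{proof}

\subsection*{Stopping sets}

The first bound below uses the two-copy argument familiar from quorum systems \cite{NW} and from \cite{BSW}.

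\begin{proposition}\label{prop:stopping}
We have $\cS_d\ge d^{-1/2}$ for every $d$, and $\cS_3=3/4$.
\end{proposition}
\begin{proof}
Let $S$ be a stopping set, so that $\{S=A\}\in\G(A)$. Put $q(A):=\P(S=A\mid\G(\varnothing))$. If $A$ and $B$ are disjoint, then $\{S=A\}$ and $\{S=B\}$ are disjoint and conditionally independent, so $q(A)q(B)=0$. Therefore
\[
1=\sum_{A,B}q(A)q(B)\le\sum_{A,B}q(A)q(B)\,|A\cap B|=\sum_{i=1}^dp_i^2,
\]
which proves the first claim.

Let $d=3$. Wherever $q(\{i\})>0$ for some $i$, we have $p_i=1$. Elsewhere, $1-p_i=\P(D_i\mid\G(\varnothing))$ for all $i$, where now $D_i:=\{S=[3]\setminus\{i\}\}$. For $k\ne i$, let
\[
B_{ik}:=\{\P(D_i\mid\G_k)>0\}\in\G_k,\qquad b_{ik}:=\P(B_{ik}\mid\G(\varnothing)).
\]
Let $\{i,j,k\}=[3]$. Almost surely $D_i\subseteq B_{ij}\cap B_{ik}$, so $\P(D_i\mid\G(\varnothing))\le b_{ij}b_{ik}$. The events $D_i$ and $D_j$ are disjoint and conditionally independent given $\G_k$. So $B_{ik}\cap B_{jk}$ is null, which gives $b_{ik}+b_{jk}\le1$ and $b_{ik}b_{jk}\le1/4$. Multiplying, we obtain
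\[
\prod_{i=1}^3\P(D_i\mid\G(\varnothing))\le4^{-3},
\]
and hence $\max_ip_i\ge3/4$.

For equality, take the events \eqref{eq:pinwheel} with $b=1/2$. Put $S:=[3]\setminus\{i\}$ on $L_i$, and $S:=[3]$ off their union. This is a stopping set with every $p_i=3/4$.
\end{proof}

The last example is an unreachable stopping point of the classical kind \cite{KS,MV}. For large $d$ we adapt \cite[Sect.~2]{BSW}. There, an algorithm finds the cycles of a layered random graph by exploring from a layer chosen with outside randomness. A stopping set has no outside randomness, so we let the cycles choose the layer.

\begin{example}\label{ex:cycles}
Let $w,\ell\ge2$ with $w\ell\le d$. Arrange $w\ell$ of the projects in $\ell$ layers of size $w$, indexed by $\mathbb Z_\ell$. The remaining projects will never belong to $S$. For a project $i$ in layer $a$, let $\xi_i$ consist of a uniform pointer to a project in layer $a+1$ and an independent uniform tag in $\mathbb Z_\ell$.

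Let $R_a$ consist of layer $a$ and all projects reachable from it along pointers. The pointers form at least one cycle. Every cycle meets every layer, so every cycle lies in every $R_a$. Let $\Lambda\in\mathbb Z_\ell$ be the sum of the tags of all projects on cycles, and put
\[
S:=R_\Lambda.
\]
Suppose $\Lambda=a$, and change the variables outside $R_a$ arbitrarily. The set $R_a$ is unchanged and still contains all cycles. So the cycles, $\Lambda$ and $S$ are unchanged. It follows that $\{S\subseteq A\}$ depends only on $(\xi_i)_{i\in A}$, and $S$ is a stopping set.
\end{example}

The following estimate, an analogue of \cite[Lem.~4]{BSW}, is proved in the Appendix.

\begin{lemma}\label{lem:coalesce}
In Example \ref{ex:cycles}, every project satisfies $\P(i\in S)\le 1/w+3(\log\ell)/\ell$.
\end{lemma}

\section{The worst case in the (F4) setting}\label{s:main}

\begin{theorem}\label{thm:main}
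Fix $\beta\in(0,1)$ and $M\ge0$. Consider the problems with $d$ projects whose filtration satisfies (F4) and whose rewards satisfy \eqref{eq:rewards} for some $K$. All of them satisfy $\Phi(M)\le\Gamma(M)$. With infima taken over those for which $\Gamma(M)>0$, the following hold.
\begin{enumerate}[label=(\alph*)]
\item If $d=2$ and (O) holds, then $\Phi(M)=\Gamma(M)$ and an index-type strategy exists. Every such strategy is optimal when retired as soon as the leading index is at most $M$.
\item Under (O),
\[
\inf\frac{\Phi(M)}{\Gamma(M)}=\begin{cases}(3-\sqrt5)/2&\text{if }d=3,\\ 1/d&\text{if }d\ge4.\end{cases}
\]
\item Under (S), the infimum is $3/4$ if $d=3$. It is at least $d^{-1/2}$ for every $d$, and at most $(5/2+o(1))\sqrt{(\log d)/d}$ as $d\to\infty$.
\end{enumerate}
Statements (b) and (c) remain true if the rewards are required to be decreasing and $\FF$ is required to be a join of independent filtrations.
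\end{theorem}
\begin{proof}
The inequality $\Phi\le\Gamma$ is Proposition \ref{prop:upper}. For (a), the proof of Theorem \ref{thm:reduction} shows that the set of leaders is blind, so \eqref{eq:guess} holds with $c=\cO_2=1$. The policy built in Proposition \ref{prop:lower} is then of index type, and that proposition gives the remaining claims.

By Theorem \ref{thm:reduction}, the infima in (b) and (c) are $\cO_d$ and $\cS_d$. Propositions \ref{prop:blind} and \ref{prop:golden} give (b), and Proposition \ref{prop:stopping} gives the first two claims of (c). For the third, take $w:=\lfloor\sqrt{d/\log d}\rfloor$ and $\ell:=\lfloor\sqrt{d\log d}\rfloor$ in Lemma \ref{lem:coalesce}.

Every example in Section \ref{s:guess} is generated by independent variables. For these, \eqref{eq:example} defines a join of independent filtrations, and the rewards used there are decreasing.
\end{proof}

\begin{remark}
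The rewards in \cite{Wang} are positive, whereas our examples use the value zero. Adding $(1-\beta)\varepsilon$ to every reward adds $\varepsilon$ to every index. This preserves (O) and (S) and changes $\Phi$ and $\Gamma$ by at most $\varepsilon$, so the constants are the same for positive rewards.
\end{remark}

\begin{remark}
For $M=0$, the fraction $1/d$ needs no observability assumption. The computation in Proposition \ref{prop:upper}, with $\alpha_i\equiv1$, shows that engaging project $i$ forever earns $\E\int_0^\infty(1-\beta^{\sigma_i(0;m)})\,\dd m$. Since $1-\beta^{\tau(m)}\le\sum_i(1-\beta^{\sigma_i(0;m)})$, one of these $d$ policies earns at least $\Gamma(0)/d$.

Without (O), this is best possible for every $d\ge2$. Let the $\xi_i$ be independent and uniform on $[0,1]$, use the filtration in \eqref{eq:example}, and let $h_i\equiv(1-\beta)\1\{\xi_{i+1}<\varepsilon\}$, with indices modulo $d$. Then $\Gamma(0)=1-(1-\varepsilon)^d$ and $\Phi(0)\le\varepsilon+\beta^n$. Thus, for $M=0$, observing the leading index improves the worst case for two and three projects, and not at all for four or more.
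\end{remark}

\section{Whittle's product formula}\label{s:whittle}

After taking expectations, the representation in \cite[Thm.~8.1]{Wang} reads
\[
F(M):=M+\E\int_M^\infty\bigg(1-\prod_{i=1}^d\E\big[\beta^{\sigma_i(0;m)}\mid\F(\tilde0)\big]\bigg)\dd m.
\]
For $\FF_i$-predictable rewards it equals $\Gamma(M)$, by Remark \ref{rmk:indep}. In our setting the two differ even when the index theorem holds. The constant $4/3$ below is the two-variable case of the correlation gap of \cite{ADSY}.

\begin{proposition}
If $d=2$ and (O) holds, then $\frac12F(M)\le\Phi(M)\le\frac43F(M)$. Neither constant can be improved uniformly in $\beta$, even under (S) and with $M=0$.
\end{proposition}
\begin{proof}
We have $\Phi=\Gamma$ by Theorem \ref{thm:main}, so it suffices to compare the integrands given $\F(\tilde0)$. Put
\[
x_i:=1-\E[\beta^{\sigma_i(0;m)}\mid\F(\tilde0)],\qquad g:=1-\E[\beta^{\tau(m)}\mid\F(\tilde0)],\qquad z:=x_1+x_2\in[0,2].
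\]
Then $z/2\le g\le\min(1,z)$. The integrand of $F$ is $z-x_1x_2$. It is at most $z$, and at least $z-z^2/4\ge\frac34\min(1,z)$. This proves both inequalities.

For sharpness, let $\F(\tilde s)$ be trivial when $s_1=0$ and generated by a single event $B$ when $s_1\ge1$. Any $\sigma(B)$-measurable $\tilde\nu$ with $\nu_1\ge1$ is a stopping point. The rewards $h_i(t+1):=(1-\beta)\1\{t<\nu_i\}$ satisfy \eqref{eq:rewards}. They also satisfy (S), since $\tilde\sigma(\tilde s;m)=\tilde s\vee\tilde\nu$ for $m<1$.

First let $\P(B)=\varepsilon$, with $\tilde\nu=(\infty,\infty)$ on $B$ and $\tilde\nu=(1,0)$ otherwise. Then $\Phi(0)=1-(1-\varepsilon)\beta$ and $F(0)=1-(1-\varepsilon)^2\beta$. The ratio tends to $1/2$ as $\beta\to1$ and then $\varepsilon\to0$. Next let $\P(B)=1/2$, with $\tilde\nu=(\infty,0)$ on $B$ and $\tilde\nu=(1,\infty)$ otherwise. Then $\Phi(0)=1$ and $F(0)=1-\beta/4$, and the ratio tends to $4/3$.
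\end{proof}

\appendix

\section{Proofs of results in Section \ref{s:guess}}

\begin{proof}[Proof of Lemma \ref{lem:rounding}]
Put $E(0):=\varnothing$. For $0<a\le1/2$, put
\[
E(a):=\{(y,y')\colon y<0<y'\}\cup\{(y,y')\colon-2a\le y'<0<y\le2a\}.
\]
This has probability $1/4+a^2\ge a$. For $a>1/2$, put
\[
E(a):=\{yy'<0\}\cup\{y<-2(1-a),\ y'<0\}\cup\{y>0,\ y'>2(1-a)\}.
\]
This has probability $1/2+2\cdot(2a-1)/4=a$, which proves (a).

For (b), suppose $(y_{i+1},y_{i+2})\in E(a_i)$ for all $i$. Then every $a_i$ is positive, so \eqref{eq:feasible} says that any two of them sum to at most $1$. No $y_i$ is zero, so two have the same sign. By cyclic symmetry, let these be $y_2$ and $y_3$. This forces $a_1>1/2$, and hence $a_2,a_3\le1-a_1<1/2$.

If $y_2$ and $y_3$ are negative, then $y_2<-2(1-a_1)\le-2a_3$, which contradicts $(y_1,y_2)\in E(a_3)$. If they are positive, then $y_3>2(1-a_1)\ge2a_2$, which contradicts $(y_3,y_1)\in E(a_2)$.
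\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:coalesce}]
Given the pointers, $\Lambda$ is a non-empty sum of independent uniform tags. It is therefore uniform and independent of the pointers.

Fix $a$ and $0\le t<\ell$. The part of $R_a$ in layer $a+t$ is the image of layer $a$ after exactly $t$ steps, since any longer path to it passes through layer $a$ again. Let $n_t$ be its size, so that $n_0=w$ and $1\le n_t\le w$. For $t\le\ell-2$, the pointers out of layer $a+t$ are independent of those used so far. Bonferroni's inequality gives
\begin{align*}
\E[n_{t+1}\mid n_t]=w\big(1-(1-1/w)^{n_t}\big)
&\le n_t-\frac1w\binom{n_t}2+\frac1{w^2}\binom{n_t}3\\
&\le n_t-\frac{(n_t-1)^2}{3w}.
\end{align*}
Put $v_t:=\E[n_t]-1>0$. Jensen's inequality yields $v_{t+1}\le v_t-v_t^2/(3w)$, and so $1/v_{t+1}\ge1/v_t+1/(3w)$. Since $v_0\le w$, we obtain $v_t\le3w/(t+3)$.

By symmetry, a given project of layer $a+t$ lies in $R_a$ with probability $(1+v_t)/w$. Averaging over $\Lambda$, we conclude that
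\[
\P(i\in S)\le\frac1w+\frac3\ell\sum_{t=0}^{\ell-1}\frac1{t+3}\le\frac1w+\frac3\ell\log\frac{\ell+2}2\le\frac1w+\frac{3\log\ell}\ell.\qedhere
\]
\end{proof}

\end{document}
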